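# EQUAL EXPOSURE IN GENERATIVE RECOMMENDATION, AND WHY IT NEEDS THE SPHERE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generative recommender samples one point and lists the $K$ items that score highest against it. The geometry of the catalog fills most of that list, and a few hubs can take all places but one. We ask whether noise alone can undo this: is there a law for the sampled point under which every item is listed equally often? For $\ell_2$-normalized items there always is, in every dimension and for every $K$. It suffices to follow the linear interpolant towards a uniformly drawn item and stop when that item enters the list. The guarantee belongs to the Euclidean sphere. In dimension at least three it fails, for every $K\ge2$, under every non-Euclidean smooth norm and every $\ell_p$ norm with $p\neq2$. The proof gives a converse to Steinitz's 1928 obstruction for inscribed polytopes and answers, for smooth surfaces, a question recorded by Padrol and Ziegler.

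## 1 INTRODUCTION

Generative recommenders draw an embedding for the next item and retrieve its nearest neighbours in the catalog (Yang et al., 2023). Anonymous (2027) lets the sampler's noise level depend on the user and spends this freedom on catalog coverage. That paper also observes that the readout limits the gain, since a small displacement of the sample leaves the list unchanged.

This leaves open how much *any* noise could gain. An inner-product readout generally cannot return all $K$-subsets (Weller et al., 2025), and the subsets it can return may share the same items (Radovanović et al., 2010). The usual remedies change the scores or re-rank the result; App. A reviews them. We keep the embeddings, the scores and the readout, and vary only the law of the query. We prove four results.

- **Equal exposure is always available.** One explicit sampler achieves it on every $\ell_2$-normalized catalog. Applied to the output of any recommender, it keeps the sampled item and never makes popularity more concentrated (Thm. 3).
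- **The normalization is responsible.** Among smooth norms and $\ell_p$ norms in dimension $d\ge3$, only Euclidean norms have this property (Thm. 4).
- **Steinitz's obstruction characterizes ellipsoids.** It fails on every other smooth convex surface (Thm. 5).
- **The accuracy cost is controlled on separated categories.** With tight categories of $n$ items, the list leaves its category with probability at most about $(K-1)/n$. No equal-exposure sampler has a better guarantee (Prop. 7).

## 2 PROBLEM FORMULATION

A *catalog* consists of distinct vectors $e_1,\dots,e_N\in\mathbb R^d$, where $d\ge2$. Fix $2\le K<N$. A query $x$ returns

$$\mathrm{Top}_K(x)=\arg\operatorname{topK}_{i\in[N]}\langle x,e_i\rangle .$$

We call this set a *list* if its members score strictly above all other items. The *exposure* of an item under a random query is the probability that it is listed. The *coverage* of several requests is the fraction of items listed at least once.

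An exact sampler can have very unequal exposure. Take orthonormal vectors $u_0,u_1,\dots$. Place $K-1$ unit vectors very near $u_0$, and the other items at $(u_0+u_i)/\sqrt2$. An exact sampler outputs an item embedding at every noise level (Anonymous, 2027, Thm. 3). The first $K-1$ items are therefore always returned, even if the next item is uniform, and $R$ requests reach at most $R+K-1$ items.

**Definition 1 (Balanced catalog).** *A catalog is* $K$-balanced *if some random query returns a list almost surely and gives every item exposure $K/N$.*

On a catalog that is not balanced, no model and no noise schedule can equalize exposure. Our question is which normalizations exclude such catalogs.

## 3 THE ENTRY SAMPLER

In this section $\|e_i\|_2=1$ for all $i$. We start from an *anchor* $a$, for instance the item nearest to the output of a trained sampler.

### 3.1 Stopping the Interpolant

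Draw $z\sim\mathcal N(0,I_d)$ independently and set $y(s)=z+se_a$. For $s=t/(1-t)$, this is a positive multiple of the linear interpolant $(1-t)z+te_a$, so it returns the same items. We also allow $s<0$. For $b\ne a$,

$$\langle y(s),e_b-e_a\rangle=\tfrac12\|e_b-e_a\|^2\,(s_b-s),\qquad s_b:=\frac{2\langle z,e_b-e_a\rangle}{\|e_b-e_a\|^2}.\tag{1}$$

Thus the anchor overtakes $b$ exactly once, at $s=s_b$. These crossing times are almost surely distinct, because $v\mapsto v/\|v\|^2$ is injective.

**Definition 2 (Entry sampler).** *Order the crossing times as $s_{(1)}>\dots>s_{(N-1)}$ and output $\hat x=y\big(\tfrac12(s_{(K-1)}+s_{(K)})\big)$.*

By Eq. (1), $\hat x$ returns a list, made of $a$ and the $K-1$ items it overtakes last. The computation takes two inner products per item and a selection. The amount of noise depends on the anchor and on the noise vector $z$ itself.

### 3.2 One Guarantee for Every Catalog

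Let $Q_{ab}$ be the probability that $b$ is listed when the anchor is $a$.

**Theorem 3 (Equal Exposure; Proof in App. C.1).** *For every $\ell_2$-normalized catalog, $Q$ is symmetric, with unit diagonal and row sums $K$. Consequently:*

(a) Balance. *A uniform anchor gives every item exposure exactly $K/N$.*

(b) No amplification. *If the anchor has law $\nu$ and item $i$ has exposure $Kq_i$, then $\sum_i\varphi(q_i)\le\sum_i\varphi(\nu_i)$ for every convex $\varphi$.*

(c) Coverage. *For $R$ independent requests whose anchor laws average to $\nu$, the expected coverage is at least $\frac1N\sum_i(1-e^{-RK\nu_i})$.*

The bound in (c) is the expected coverage of a Poisson number of independent anchors with mean $RK$. In this sense one run of the generative model is worth $K$ runs. In the example of §2 with uniform anchors, $N/K$ requests now reach at least $1-1/e$ of the catalog in expectation, against roughly $1/K$ at best before.

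## 4 DETERMINING THE NORMALIZATION

Under any strictly convex norm, every normalized item is the top item for some query. In the plane this suffices for balance, since one can list a uniformly chosen run of $K$ consecutive items. From dimension three on it does not.

### 4.1 Which Norms Balance Every Catalog

**Theorem 4 (The Normalization; Proof in App. C.3).** *Let $d\ge3$ and $K\ge2$. Consider a norm on $\mathbb R^d$ that is $C^\infty$ away from the origin, or an $\ell_p$ norm with $1\le p\le\infty$. Every catalog on its unit sphere is $K$-balanced if and only if the norm comes from an inner product.*

The theorem includes norms arbitrarily close to $\ell_2$.

### 4.2 The Geometry Behind It

Steinitz (1928) proved that a set of pairwise non-adjacent vertices of a polytope inscribed in a sphere contains at most half of the vertices. Equality forces the graph to be bipartite. This excludes the *triakis tetrahedron*, a tetrahedron with a low pyramid on each facet. We show that both parts of his obstruction characterize ellipsoids.

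**Theorem 5 (Converse to Steinitz's Obstruction; Proof in App. C.2).** *Let $\Sigma$ be the $C^\infty$ boundary of a convex body in $\mathbb R^3$. The following are equivalent.*

(a) *$\Sigma$ is not an ellipsoid.*

(b) *Some polytope of the combinatorial type of the triakis tetrahedron has all its vertices on $\Sigma$.*

(c) *Some 3-polytope with all its vertices on $\Sigma$ has a set of more than half of its vertices, no two of which share a facet.*

Question 10 of Padrol & Ziegler (2015) asks for a polytope inscribable in every smooth strictly convex body other than the ellipsoid. Part (b) supplies one in $\mathbb R^3$, with smooth read as $C^\infty$.

Theorem 4 needs part (c), which is harder. Two points of $\Sigma$ each define an angle on the pencil of planes through both. On an ellipsoid the two angles agree, and otherwise they can differ slightly. One such discrepancy gives (b). Gaining a whole extra vertex requires a fixed amount of angle, however close $\Sigma$ is to a sphere. We collect it from all the edges of a fine lattice.

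## 5 WHAT EQUAL EXPOSURE COSTS

The anchor is always listed, so displaying it first preserves top-1 accuracy. For the other places we use a discrete version of the mode mixture in Anonymous (2027, Assumption 4).

**Assumption 6 (Categories).** *The catalog is $\ell_2$-normalized and splits into $M\ge2$ categories of $n\ge K$ items. Each category lies in a ball of radius $r$. Items in different categories are at least $\Delta>2r$ apart. Given a history $h$, the next item is uniform in a category drawn from $\pi(h)$, and the anchor is an independent draw from the same law.*

With $\Phi$ the standard normal distribution function, put

$$\eta=\inf_{s>0}\Big[\Phi\Big(\Phi^{-1}\big(\tfrac{K-1}{n}\big)+sr\Big)+N\,\Phi\big(-\tfrac{s\Delta}{2}\big)\Big].$$

**Proposition 7 (Accuracy Budget; Proof in App. D).** *Under Assumption 6:*

(a) Guarantee. *For every user, the entry sampler's list lies in the anchor's category with probability at least $1-\eta$. Its expected NDCG@$K$ is at least $1-\eta$ times that of $\mathrm{Top}_K(e_a)$.*

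(b) Sharpness. *As $r\sqrt{\log N}/\Delta\to0$, we have $\eta-(K-1)/n\to0$. If $K$ and $N$ are coprime, there are catalogs with $r/\Delta$ arbitrarily small on which every equal-exposure query mixes categories with probability exactly $(K-1)/n$.*

For $K=20$ and sufficiently tight categories of 1,000 items, this meets the 98% accuracy budget used by Anonymous (2027), in any dimension.

## 6 CONCLUSION

On the Euclidean sphere the Top-$K$ readout never forces unequal exposure, and a stopping rule for the interpolant equalizes it exactly. In dimension at least three, every non-Euclidean smooth or $\ell_p$ normalization admits catalogs that no sampler can balance.

Our exposure counts membership in the list and ignores position. We do not determine how large the forced imbalance can be, or treat general non-smooth norms. The accuracy cost on learned catalogs remains to be measured.

## REPRODUCIBILITY STATEMENT

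There are no experiments. All proofs are in Part B. Beyond textbook facts, they use Steinitz's theorem, stated in §4.2, and the cubic form theorem, stated in App. C.2.

# Part A - Context

## A Related Work

**Hubs and Exposure.** Radovanović et al. (2010) describe hubness, and Ashrafi & Roth (2026) study how crowding in embedding space marginalizes items. Corrections such as that of Schnitzer et al. (2012) modify the similarity. Singh & Joachims (2018) meet exposure constraints by randomizing over arbitrary rankings, which an inner-product readout need not realize. Dean et al. (2020) ask which items are reachable, and Weller et al. (2025) which sets are. Our question is whether the reachable sets can be mixed evenly.

**Inscribed Polytopes.** The reflection in the proof of Theorem 3 is Steinitz's. For $K=2$, the off-diagonal entries of $Q$ are his edge angles, extended to all dimensions by Grünbaum & Jucovič (1974), so balance for $K=2$ is classical. Dillencourt (1990) and Rivin (1996) strengthen his condition for $d=3$. Theorem 3 passes from edges to lists of every size. Edelsbrunner et al. (2024) prove exact covering identities for spheres enclosing $k$ points, but these count how often simplices cover space rather than how often points are listed.

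**Other Surfaces.** Padrol & Ziegler (2015, §4) survey inscribability in other bodies, including Ivanov's specially built body in which every polytope is inscribable. The eight points in Theorem 5(b) form a perturbed Miquel configuration, whose closing property characterizes the circle geometries of quadrics (van der Waerden & Smid, 1935). We know of no earlier form of Theorem 4 or Theorem 5(c).

# Part B - Proofs

## B Proofs of the Lemmas

Throughout, $f$ is smooth on a convex open set $D\subset\mathbb R^2$ and has positive definite Hessian. Subscripts on $f$ denote partial derivatives. A *direction* is a nonzero vector up to positive scaling. The *$p$-angle* of a set of directions is its ordinary angular measure after applying $\nabla^2f(p)^{-1/2}$.

A *support* of a finite set $G\subset D$ is a function

$$\psi(x)=cf(x)-\langle\xi,x\rangle+\text{const},\qquad c\ge0,\quad(c,\xi)\ne0,\quad\min_G\psi=0.$$

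We denote it by $(c,\xi)$, and say that it *touches* the points of $G$ where it vanishes. A *signed support* is defined in the same way, but allows $c<0$.

**Definition 8 (Pattern).** *Let $U$ be an open set of directions. An* $(f,U)$-pattern *is a nonempty finite subset of $D$, half black and half white, such that:*

(i) *no support touches two black points;*

(ii) *if a support $(0,\xi)$ touches a black point, then $\xi\in U$.*

Our goal is a pattern with $U=\emptyset$. It will leave room for one more black vertex at infinity.

### B.1 Replacing Points by Patterns

Let $P=\{p_i\}\subset D$ be finite with at least two points. Put $g_i=\nabla f(p_i)$ and $q_i(x)=\frac12\langle x,\nabla^2f(p_i)x\rangle$. Let $G_i$ be a $(q_i,U_i)$-pattern. A support $(c,\xi)$ of $P$ *selects* $i$ if it touches $p_i$ and $\xi-cg_i\in U_i$.

**Lemma 9 (Substitution).** *For all sufficiently small $\tau>0$, the set $G_\tau=\bigcup_i(p_i+\tau G_i)$ has the following properties.*

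(a) *If no support of $P$ selects two indices, then $G_\tau$ satisfies (i). The same holds with signed supports in both hypothesis and conclusion.*

(b) *If every support $(0,\xi)$ of $P$ that selects an index has $\xi$ in a given open set $U$, then $G_\tau$ satisfies (ii).*

*Proof.* Suppose that supports $\psi_\tau$ violate a conclusion along a sequence $\tau\to0$. Scale them so that $|c_\tau|+|\xi_\tau|=1$. Along a subsequence they touch the same labelled points and converge to a support $\psi=(c,\xi)$ of $P$, signed if they are.

Let $p_i+\tau b$ be a touched black point. Then $\psi$ touches $p_i$. Put $v_\tau=\xi_\tau-c_\tau g_i$, with limit $v$. For $x\in G_i$, Taylor's formula gives

$$0\le\psi_\tau(p_i+\tau x)=\tau\Big[\tau c_\tau\big(q_i(x)-q_i(b)+o(1)\big)-\langle v_\tau,x-b\rangle\Big].$$

Divide by $\tau(\tau|c_\tau|+|v_\tau|)>0$ and take a further subsequence. We obtain $(c',v')\ne0$ with

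$$c'\big(q_i(x)-q_i(b)\big)-\langle v',x-b\rangle\ge0\quad\text{on }G_i,$$

and equality at every touched point. There are two cases.

- If $v\ne0$, then $c'=0$ and $v'=v/|v|$. By (ii) for $G_i$, $\psi$ selects $i$.
- If $v=0$, then $c\neq0$ and $p_i$ is a strict global extremum of $\psi$. It is a minimum, since $\psi\ge0$ on $P$. Hence $c>0$, $c'\ge0$, and $\psi$ touches only $p_i$.

In both cases $(c',v')$ is a support of $G_i$, so $b$ is the only black point touched in its cluster.

A violation of (i) therefore involves two clusters. Both fall under the first case, so $\psi$ selects two indices, a contradiction. A violation of (ii) has $c=0$, which is again the first case. Then $\xi\in U$, so eventually $\xi_\tau\in U$, a contradiction. □

### B.2 More Than Half a Circle Suffices

**Lemma 10.** *If $q$ is a positive definite quadratic form and $U$ is open with angle greater than $\pi$, measured using $\nabla^2q$, then a $(q,U)$-pattern exists.*

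*Proof.* By a linear change of variable, take $q=|x|^2/2$. Supports with $c>0$ correspond to circles with no point inside, and supports with $c=0$ to supporting lines.

**Step 1: Two Arcs.** Suppose $U$ contains two disjoint open arcs, each shorter than $\pi$, of total length greater than $\pi$. Shrink them to closed arcs $I,I'$ with the same properties. Their four endpoints are the outer normals of a quadrilateral circumscribed about the unit circle. Colour black the opposite vertices with normal cones $I$ and $I'$, and the other two white.

Condition (ii) holds, and no supporting line touches both black vertices. If a circle through both had neither white vertex inside, the interior angles at the white vertices would sum to at most $\pi$, by the inscribed angle theorem. But they sum to $|I|+|I'|>\pi$. So these four points form a pattern.

**Step 2: General $U$.** Let $p_1,\dots,p_m$ be a regular polygon on the unit circle, with $m>8$ even and indices taken cyclically. Here $g_k=p_k$. Put $\omega=2\pi/m$ and $\ell=\pi-\omega/2$.

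The points nearest to $p_k$ form a sector between two rays $\Gamma_{k-1},\Gamma_k$ from the origin. Let $O_k$ be the closed arc of directions in that sector. For large $m$, at least $m/2+1$ of these arcs lie in $U$. Set $\chi_k=1$ for exactly that many of them, and $\chi_k=0$ otherwise. Choose numbers $\beta_k$ with

$$\beta_k-\beta_{k-1}=\omega\big(\chi_k-\tfrac12-\tfrac1m\big).$$

The increments sum to zero, and the positive ones sum to $2\pi(\frac14-\frac1{m^2})<\frac\pi2$. We can therefore take every $\beta_k\in[\pi/4,3\pi/4]$.

At $p_k$, measure directions by their angle from $-p_k$, turning towards $\Gamma_k$ first. Then $O_k=[\ell,\ell+\omega]$. By mirror symmetry, a point of $\Gamma_k$ seen from $p_k$ at angle $\phi\in(0,\ell]$ is seen from $p_{k+1}$ at $2\pi-\phi$. The value $\phi=\ell$ corresponds to the point at infinity. Define

$$U_k=(\beta_k,\ \ell+\chi_k\omega)\ \cup\ (2\pi-\beta_{k-1},\ 2\pi).$$

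These arcs are disjoint and shorter than $\pi$, and their total length is $\pi+\omega/m$. Step 1 gives a $(q,U_k)$-pattern.

A support touching two polygon vertices corresponds either to the origin or to a point of some $\Gamma_k$, possibly at infinity. The origin selects nothing. A point of $\Gamma_k$ selects $k$ only if $\phi>\beta_k$, and $k+1$ only if $\phi<\beta_k$. Finally, a support $(0,\xi)$ selects $k$ only if $\xi\in O_k\cap U_k$. This forces $\chi_k=1$, so $\xi\in U$. Lemma 9 gives the pattern. □

### B.3 Two Views of One Line

For the next two lemmas assume $0\in D$ and

$$\nabla^2f(0)=I,\qquad\kappa_1:=(f_{111}-3f_{122})(0)\ne0,\qquad\kappa_2:=(f_{222}-3f_{112})(0)\ne0.\tag{2}$$

Let $p'=p+(\delta,0)$ with $\delta>0$. The function $f-\langle\xi,\cdot\rangle$ takes equal values at $p$ and $p'$ exactly when $\xi$ is on the line

$$\xi(t)=\nabla f(p)+\delta\,(\sigma,t),\qquad\sigma=\delta^{-2}\big(f(p')-f(p)-\delta f_1(p)\big).\tag{3}$$

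Let $\alpha$ be the measure on this line given by the $p$-angle subtended at $\nabla f(p)$. Define $\alpha'$ in the same way from $p'$.

**Lemma 11.** *There are $\rho,c_0>0$ such that, whenever $|p|,|p'|\le\rho$ and $\lambda,\lambda'\ge0$,*

$$\int_{|t|\le1/4}|\lambda\,d\alpha-\lambda'd\alpha'|\ \ge\ c_0\big(|\lambda-\lambda'|+\delta\max(\lambda,\lambda')\big).$$

*The same holds with the two coordinates exchanged.*

*Proof.* Put $u=f_{12}/f_{11}$ and $w=\sqrt{\det\nabla^2f}/f_{11}$. Write $H=\nabla^2f(p)$ and $v=(\sigma,t)$. The density of $\alpha$ is

$$\frac{\sigma}{\sqrt{\det H}\,\langle v,H^{-1}v\rangle}=k_\zeta(t):=\frac{\operatorname{Im}\zeta}{|t-\zeta|^2},\qquad\zeta=\sigma u(p)+\mathrm i\,\sigma w(p).$$

Let $\gamma=(\nabla f(p')-\nabla f(p))/\delta$ and $\sigma'=\gamma_1-\sigma>0$. Since $\xi(t)-\nabla f(p')=\delta(-\sigma',t-\gamma_2)$, the density of $\alpha'$ is $k_{\zeta'}$, where

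$$\zeta'=\gamma_2-\sigma'u(p')+\mathrm i\,\sigma'w(p').$$

Both $\zeta$ and $\zeta'$ extend smoothly to $\delta=0$. There $\sigma=\sigma'=f_{11}/2$ and $\gamma_2=f_{12}$, so $\zeta=\zeta'$ for every $p$. At $p=0$, up to $O(\delta^2)$,

$$\sigma=\tfrac12+\tfrac\delta6f_{111},\qquad\sigma'=\tfrac12+\tfrac\delta3f_{111},\qquad\gamma_2=\tfrac\delta2f_{112},$$

$$u(p')=\delta f_{112},\qquad w(p')=1+\tfrac\delta2(f_{122}-f_{111}).$$

Hence $(\zeta'-\zeta)/\delta$ is continuous and equals $-\mathrm i\kappa_1/12$ at $(p,\delta)=(0,0)$. For small $\rho$ we get $|\zeta-\zeta'|\ge|\kappa_1|\delta/24$, with $\zeta,\zeta'$ in a fixed compact subset $Z$ of the upper half-plane.

It remains to bound the integral below by a constant times $|\lambda-\lambda'|+\max(\lambda,\lambda')|\zeta-\zeta'|$, uniformly on $Z$. By symmetry and scaling, take $\lambda=1\ge\lambda'$. On $|t|\le1/4$ the kernels lie between two positive constants. This settles the case $\lambda'\le\lambda_0$, for a small fixed $\lambda_0>0$.

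Otherwise write the integrand as $k_\zeta k_{\zeta'}\,|1/k_{\zeta'}-\lambda'/k_\zeta|$. The last factor compares two quadratic polynomials, so the integral dominates a constant times the distance between their coefficient vectors. The polynomial $\mu/k_\zeta$ has root $\zeta$ and discriminant $-4\mu^2$. Thus $(\mu,\zeta)$ is a smooth function of its coefficients, and is Lipschitz on the compact set where $\mu\in[\lambda_0,1]$ and $\zeta\in Z$. This gives the bound.

Exchanging the coordinates replaces $\kappa_1$ by $\kappa_2$. □

### B.4 Collecting the Discrepancies

**Lemma 12.** *Under Eq. (2), an $(f,\emptyset)$-pattern exists.*

*Proof.* Shrink $\rho\le1$ so that $\frac9{10}I\preceq\nabla^2f\preceq\frac{11}{10}I$ on the disc of radius $\rho$. Let $P$ be the part of $\delta\mathbb Z^2$ in this disc, with $\delta$ small.

Let $V_i$ be the set of $\xi$ for which the support $(1,\xi)$ touches $p_i$. These convex polygonal regions tile the plane, and $g_i$ is interior to $V_i$. Their one-dimensional intersections are called *edges*. Let $\alpha_i$ be the measure on $\partial V_i$ given by the $p_i$-angle subtended at $g_i$. Its mass is $2\pi-\theta_i$, where $\theta_i$ is the $p_i$-angle of the recession cone of $V_i$. That cone is the normal cone of $\operatorname{conv}P$ at $p_i$.

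**Step 1: An Allocation Suffices.** Suppose there are disjoint sets $A_i\subset\partial V_i$, each a finite union of open intervals in edges, with $\alpha_i(A_i)>\pi$. Let $U_i$ be the set of directions from $g_i$ to $A_i$. Lemma 10 gives $(q_i,U_i)$-patterns.

A ray from $g_i$ meets $\partial V_i$ at most once. So a support $(1,\xi)$ that touches two points selects $i$ only if $\xi\in A_i$, and it cannot select two indices. A support $(0,\xi)$ touching $p_i$ has $\xi$ in the recession cone, so it selects nothing. Lemma 9 now gives an $(f,\emptyset)$-pattern.

**Step 2: Duality.** For weights $\lambda_i\ge0$ and an edge $V_i\cap V_j$, put $T_{ij}=\int_{V_i\cap V_j}|\lambda_id\alpha_i-\lambda_jd\alpha_j|$. We claim that the sets $A_i$ exist provided

$$\sum_{\text{edges}}T_{ij}>\sum_i\theta_i\lambda_i\qquad\text{for every nonzero }\lambda\ge0.\tag{4}$$

Consider fractional allocations: measurable $\phi_i\ge0$ on $\partial V_i$, with $\phi_i+\phi_j=1$ almost everywhere on each edge. The vectors $(\int\phi_id\alpha_i)_i$ form a convex set. If it misses $(\pi,\infty)^P$, separation gives a nonzero $\lambda\ge0$ such that every allocation satisfies

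$$\sum_i\lambda_i\int\phi_i\,d\alpha_i\le\pi\sum_i\lambda_i.$$

Give each point of each edge to the side with the larger weighted density. The left side becomes $\frac12\sum_i\lambda_i(2\pi-\theta_i)+\frac12\sum T_{ij}$, contradicting Eq. (4).

So some fractional allocation gives every index more than $\pi$. Truncate the unbounded edges, cut all edges into short pieces, and split each piece in the proportions given by the averages of $\phi_i$ and $\phi_j$. The densities are continuous and integrable, so the masses change arbitrarily little. This produces the $A_i$.

**Step 3: Lattice Neighbours Share an Edge.** Let $p_j=p_i+(\delta,0)$, and take $\xi(t)$ from Eq. (3) with $|t|\le\frac14$. We have $|\sigma-\frac12|\le\frac1{20}$. The function $\psi(x)=f(x)-f(p_i)-\langle\xi(t),x-p_i\rangle$ vanishes at $p_i$ and $p_j$. At any other point $p_i+\delta m$ of $P$, where $m\in\mathbb Z^2$,

$$\delta^{-2}\psi\ \ge\ \tfrac12(m_1^2-m_1)+\tfrac12m_2^2-\tfrac14|m_2|-\tfrac1{10}|m|^2\ \ge\ \big(\tfrac18-\tfrac1{10}\big)|m|^2>0.$$

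The whole segment therefore lies in $V_i\cap V_j$. Vertical neighbours are treated in the same way. By Lemma 11, all lattice neighbours satisfy

$$T_{ij}\ge c_0\big(|\lambda_i-\lambda_j|+\delta\max(\lambda_i,\lambda_j)\big).\tag{5}$$

In particular $\sum T_{ij}>0$ when $\lambda\ne0$.

**Step 4: The Boundary Term.** Only vertices of $\operatorname{conv}P$ have $\theta_i>0$. This polygon lies between the discs of radii $\rho-2\delta$ and $\rho$. Hence $\theta:=\max_i\theta_i\to0$ as $\delta\to0$.

Each vertex $p_k$ has a coordinate of absolute value at least $\rho/2$. By the symmetry of $P$, it is an end of a row or column with at least $\rho/\delta$ neighbouring pairs. Along that line, Eq. (5) gives

$$\lambda_k\le\min_{\text{line}}\lambda+\sum_{\text{line}}|\lambda_i-\lambda_j|\le\sum_{\text{line}}\Big(\tfrac\delta\rho\max(\lambda_i,\lambda_j)+|\lambda_i-\lambda_j|\Big)\le\frac1{c_0\rho}\sum_{\text{line}}T_{ij}.$$

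Each line serves at most two vertices, so $\sum_i\theta_i\lambda_i\le\frac{2\theta}{c_0\rho}\sum T_{ij}$. For small $\delta$ this proves Eq. (4). □

## C Proofs of the Theorems

### C.1 Proof of Theorem 3

The list has $K$ members and contains the anchor, which gives the row sums and the diagonal.

Fix $a\ne b$, and let $y=z+s_be_a$ be the point where they tie. By Eq. (1), $b$ is listed exactly when at most $K-2$ items score above the pair at $y$.

Now use anchor $b$ with the noise $z'=z-s_b(e_b-e_a)$. This is the reflection of $z$ in $(e_b-e_a)^\perp$, so it is again standard Gaussian. The crossing time of $a$ is $2\langle z',e_a-e_b\rangle/\|e_a-e_b\|^2=s_b$, and the tie point is

$$z'+s_be_b=z+s_be_a=y.$$

Thus $(a,z)$ lists $b$ exactly when $(b,z')$ lists $a$, up to a null set. Hence $Q_{ab}=Q_{ba}$.

The matrix $Q/K$ is therefore doubly stochastic, and $q=Q\nu/K$. This gives (a), and Jensen's inequality gives (b). For (c), independence shows that item $i$ is never listed with probability at most $e^{-RKq_i}$. Apply (b) to $\varphi(x)=e^{-RKx}$. □

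### C.2 Proof of Theorem 5

By Steinitz's theorem and affine invariance, each of (b) and (c) implies (a). For the converse we use a classical result of Maschke, Pick and Berwald, in the form given by Nomizu & Pinkall (1988).

**Cubic Form Theorem.** *Let $f$ be smooth on a connected open planar set, with positive definite Hessian. If at every point the cubic form $\nabla^3f(v,v,v)$ is divisible by the quadratic form $\nabla^2f(v,v)$, then the graph of $f$ lies in a quadric.*

For now let $\Sigma$ bound any convex body. Call a point *round* if, near it, $\Sigma$ is smooth with positive Gauss curvature. We show that (b) and (c) hold whenever some round point has no neighbourhood contained in a quadric.

**A Chart.** Pick $o\in\Sigma$ off the tangent plane at that point. Choose affine coordinates $(y,w)\in\mathbb R^2\times\mathbb R$ in which $o=0$, the round point is $(0,1)$, and its tangent plane is $w=1$. The projective map $(y,w)\mapsto(y/w,1/w)$ sends a small patch of $\Sigma$ to the graph of a function $f>0$ with positive definite Hessian. The point of the patch corresponding to $x$ is $\iota(x)=(x,1)/f(x)$.

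For an affine function $L(y,w)=c-\langle\xi,y\rangle+kw$,

$$L(o)=c,\qquad f(x)\,L(\iota(x))=cf(x)-\langle\xi,x\rangle+k.\tag{6}$$

Projective maps preserve quadrics, so divisibility fails at some point. By an affine change of $x$, move that point to $0$ and make $\nabla^2f(0)=I$. Failure of divisibility then means $(\kappa_1,\kappa_2)\ne0$. Rotating $x$ rotates this vector through three times the angle, so we may assume Eq. (2).

**Proof of (c).** Take an $(f,\emptyset)$-pattern $G$ from Lemma 12, and colour $o$ black. More than half of the points of $\iota(G)\cup\{o\}$ are black. All of them are vertices of their convex hull: tangent planes expose the points $\iota(x)$, and $w=0$ exposes $o$.

Suppose a nonzero affine function is nonnegative on these points and vanishes at two black ones. By Eq. (6) it gives a support of $G$. This contradicts (i) if neither point is $o$, and (ii) otherwise. Hence the hull is three-dimensional and no facet contains two black vertices.

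**Proof of (b).** Take $P=\{p,p'\}$ as in Lemma 11. The functions $cf-\langle\xi,\cdot\rangle+k$ vanishing at both points, with $c$ of either sign, form a plane $E$. The linear maps $v=\xi-c\nabla f(p)$ and $v'=\xi-c\nabla f(p')$ are injective on $E$, by strict convexity. They carry the $p$-angle and the $p'$-angle back to two inner products on $E$.

These inner products are not proportional, since $\alpha\ne\alpha'$ by Lemma 11. So some sector is right-angled for the first and acute for the second. Enlarge it slightly to an open sector $J$ that is obtuse for the first and still acute for the second. Put

$$U=v(J\cup-J),\qquad U'=v'\big(E\setminus\overline{J\cup-J}\big).$$

Step 1 of Lemma 10 gives four-point patterns for both sets. No signed support selects both points of $P$. By Lemma 9(a) and Eq. (6), we obtain an inscribed polytope with four black and four white vertices, such that no supporting plane contains two black ones.

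By compactness, this property survives small perturbations along the patch. We may therefore make the polytope simplicial. Each black vertex then lies alone inside a cycle of white neighbours, so the white vertices span a plane graph with at least four faces. On four vertices this must be the complete graph. Each of its triangles contains one black vertex, which gives the triakis tetrahedron.

**From Local to Global.** Suppose instead that every round point has a neighbourhood in a quadric. Each such quadric is an ellipsoid, an elliptic paraboloid or a two-sheeted hyperboloid. Two of these that share an open piece coincide. Thus every connected component $\Omega$ of the round points lies in one quadric. That quadric is closed, with continuous positive curvature, and $\Omega$ is bounded. Therefore

$$\text{the Gauss curvature on }\Omega\text{ lies between two positive constants.}\tag{7}$$

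If $\Sigma$ is smooth, it has a round point, for example a point farthest from a fixed interior point. By Eq. (7), its component is closed as well as open. So $\Sigma$ is a compact component of a quadric, that is, an ellipsoid. □

### C.3 Proof of Theorem 4

If the norm is $\|Ax\|_2$ with $A$ invertible, then $\langle x,e_i\rangle=\langle A^{-\top}x,Ae_i\rangle$, and Theorem 3 applies.

Now suppose the norm is not Euclidean. The $\ell_1$ and $\ell_\infty$ spheres contain segments. Among $2K+1$ items on a segment, the middle one belongs to no list, so that catalog is not balanced.

In the remaining cases we find a three-dimensional subspace whose unit sphere $\Sigma$ satisfies Theorem 5(c). A query acts on that subspace through its orthogonal projection.

- For a smooth norm, take a subspace containing two vectors that violate the parallelogram law, and apply Theorem 5.
- For $\ell_p$ with $1<p<\infty$ and $p\ne2$, take three coordinates. In the open positive orthant the curvature is $(p-1)^2(x_1x_2x_3)^{p-2}/(\sum_ix_i^{2p-2})^2$. It is positive and violates Eq. (7), so the construction in App. C.2 applies.

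Take the resulting polytope, with $B$ black and $W<B$ white vertices. For a nonzero query $x$, the second-best black vertex is not a maximizer, since otherwise two black vertices would share a facet. It therefore has a neighbour with a higher score, and that neighbour is white. By compactness, the best white score exceeds the second-best black score by at least $2\varepsilon\|x\|_2$, for a fixed $\varepsilon>0$.

Replace each white vertex by $K-1$ points of $\Sigma$ within distance $\varepsilon$ of it, keeping all points distinct. A list with two black items would also contain all $K-1$ copies of some white vertex, which is too many. So every list contains at most one black item. However,

$$K<N=B+(K-1)W<KB,$$

so equal exposure would require $KB/N>1$ black items per list on average. The catalog is not balanced. □

## D Proof of Proposition 7

**(a)** Condition on the anchor's category $C$, which lies in a ball of radius $r$ about some $\mu$. Fix $s>0$. By Eq. (1), $s_b\sim\mathcal N(0,4/\|e_b-e_a\|^2)$. So the probability that some item outside $C$ has $s_b\ge s$ is at most $N\Phi(-s\Delta/2)$.

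For $a\in C$, let $Y_a$ be the set of queries at which at most $K-2$ members of $C$ outscore $a$. Almost every query lies in exactly $K-1$ of these sets. The numbers $t_a=\Pr[z+s\mu\in Y_a]$ therefore average to $(K-1)/n$. The Neyman–Pearson lemma for two shifted Gaussians gives

$$\Pr[z+se_a\in Y_a]\le\Psi(t_a),\qquad\Psi(t)=\Phi\big(\Phi^{-1}(t)+sr\big).$$

The derivative $\Psi'(t)=\exp(-sr\Phi^{-1}(t)-s^2r^2/2)$ is decreasing. By Jensen's inequality, the average over $a$ is at most $\Psi((K-1)/n)$.

Outside these two events, at least $K-1$ other members of $C$ have $s_b>s$ and no outsider does, so the list lies in $C$. Optimizing over $s$ proves the first claim.

Any $K$ items from category $m$, in any order, have expected NDCG@$K$ equal to $\frac{\pi_m(h)}n\sum_{k\le K}1/\log_2(1+k)$. Since $\Delta>2r$, the set $\mathrm{Top}_K(e_a)$ always lies in the anchor's category. The entry sampler attains the same value with conditional probability at least $1-\eta$, and NDCG is nonnegative otherwise.

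**(b)** We have $t\le\Psi(t)\le t+sr$. For $0<\varepsilon<1$, take $s=\frac2\Delta\sqrt{2\log(N/\varepsilon)}$. Then

$$0\le\eta-\frac{K-1}n\le\varepsilon+\frac{2r}\Delta\sqrt{2\log(N/\varepsilon)},$$

which gives the limit.

For sharpness, place the categories on short, well separated arcs of a great circle. Every list is a run of $K$ cyclically consecutive items. Let $w_j$ be the probability of the run starting at $j$. Equal exposure of items $j$ and $j-1$ forces $w_j=w_{j-K}$. Since $K$ and $N$ are coprime, every $w_j$ equals $1/N$. Exactly $M(n-K+1)$ runs stay within one category, so categories are mixed with probability $(K-1)/n$. □
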